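# EXACT STEADY-STATE PERFORMANCE OF THE HYPERSLAB-BASED ADAPTIVE PROJECTED SUBGRADIENT METHOD FOR LONG FILTERS WITH INDEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the long-filter steady-state mean-square error (MSE) of the hyperslab-based adaptive projected subgradient method for any number of equally weighted hyperslabs and any fixed step-size in $(0,2)$. The noise is white Gaussian. The regressors are independent over time and belong to a well-conditioned class that includes colored and non-Gaussian vectors. For short windows, we correct the known approximate MSE equation and bound the remaining error. For windows proportional to the filter length, the MSE is given by a system that we prove has exactly one solution. Longer windows admit a closed form. For general stationary ergodic regressors, we prove that the steady state exists and is unbiased, and we find the MSE to first order in the step-size.

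***Index Terms*—** Adaptive filters, data reuse, energy conservation, steady-state analysis, cavity method

## 1. INTRODUCTION

The hyperslab-based adaptive projected subgradient method (H-APSM) [1, 2] updates a filter of length $M$ by averaging projections onto the $q$ most recent hyperslabs. Wee, Yamagishi and Yamada [3] used energy conservation [4] to approximate its steady-state MSE, extending an equation of Takahashi and Yamada [5] for $q=1$. They neglect the dependence of the weight error on past noise. Their equation predicts that, with equal weights and a small step-size $\mu$, the excess MSE decreases like $1/q$. For affine projection filters, Altieri [6] has shown by an approximate analysis that the neglected dependence matters.

This paper replaces the approximation in [3] by limit theorems. Throughout, the noise is white Gaussian and $0<\mu<2$. For long filters with independent regressors (Assumption L below), Theorems 2–4 give the MSE when $q\ll M$, $q\asymp M$ and $q\gg M$. With equal weights these regimes cover all window lengths. In the first regime, the equation of [3] holds only after its gain is changed, and the excess MSE does not vanish as $q$ grows. Theorems 1 and 5 hold for all stationary ergodic regressors, including tapped delay lines. They show that the algorithm is unbiased and that $q$ has no effect on the MSE to first order in $\mu$.

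Several ingredients are known. An effective step-size like that of Theorem 2 arises when one sample is reused repeatedly [7]. Removing one sample and computing the reaction of the others is the cavity method, applied to learning in [8] and made rigorous for first-order algorithms in [9]. Rigorous mean-field equations for training on a fixed data set appear in [10, 11]. Here the data set slides, the update is nonsmooth, and the steady state keeps fluctuating, so we also need uniqueness for a system with no initial condition. Theorem 5 has the form familiar from stochastic approximation [12, 13] and is included for comparison with [3].

## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\mathbb E_v$ for expectation given all regressors. The Fourier transform is $\hat F(\theta)=\int e^{-\iota\theta t}F(t)\,dt$, with $\iota^2=-1$. Positive constants $c,K$ may change from line to line. Under Assumption L they do not depend on $M$ or $q$.

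### 2.2. Data Model

The measurements are

$$d(i)=u_i^{\mathsf T}h^\circ+v_i. \tag{1}$$

The sequence $(u_i)_{i\in\mathbb Z}$ in $\mathbb R^M$ is stationary and ergodic, with $R=\mathbb E u_0u_0^{\mathsf T}\succ0$. The $v_i$ are iid $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the regressors. For long filters we add the following.

**Assumption L.** The $u_i$ are independent. The entries of $R^{-1/2}u_i$ are iid with zero mean and unit variance, each distributed as a fixed Lipschitz function of a standard normal variable. Moreover, $\operatorname{Tr}R=M$, and the spectrum of $R$ lies in a fixed compact subset of $(0,\infty)$.

Gaussian and uniform entries are examples. We use four standard facts, the last two under Assumption L.

- **(F1)** [14] A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. If $F$ is $\sqrt\Lambda$-Lipschitz, then $\mathbb Ee^{F-\mathbb EF}\le e^{\Lambda/2}$.
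- **(F2)** [15, Thm. 5.39, Rem. 5.40] For $l$ iid sub-Gaussian vectors $y_j\in\mathbb R^M$, with probability at least $1-2e^{-t^2}$ we have $\|l^{-1}\sum y_jy_j^{\mathsf T}-\mathbb Ey_1y_1^{\mathsf T}\|\le\max(\delta,\delta^2)$, where $\delta=K(\sqrt M+t)/\sqrt l$.
- **(F3)** [16] If $\|Y\|\le1$, then $\mathbb P(|u_0^{\mathsf T}Yu_0-\operatorname{Tr}RY|>t)\le2e^{-c\min(t^2/M,\,t)}$.
- **(F4)** [17] The Wasserstein distance $W_2$ between the law of $y^{\mathsf T}u_0$ and $\mathcal N(0,y^{\mathsf T}Ry)$ is at most $K\|R^{1/2}y\|_\infty$.

### 2.3. The Algorithm

Fix a half-width $\rho\ge0$, a regularization $\varepsilon>0$ and a step-size $\mu\in(0,2)$. The hyperslab of age $k\in\{0,\dots,q-1\}$ has weight $\omega_k\ge0$, with $\sum\omega_k=1$. Put $\mu_k=\mu\omega_k$, and $\mu_k=0$ for other $k$. Define

$$\psi(x)=\operatorname{sign}(x)(|x|-\rho)_+,\qquad \psi'(x)=1\{|x|\ge\rho\},\qquad n_j=(\|u_j\|^2+\varepsilon)^{-1},$$

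and let $a=\mathbb E\psi'(v_0)$ and $b=\mathbb E\psi(v_0)^2$. For the weight error $w_i=h^\circ-h_i$, the H-APSM of [3] reads

$$w_i=w_{i-1}-\sum_j\mu_{i-j}n_j\psi(e_j(i))u_j,\qquad e_j(i)=u_j^{\mathsf T}w_{i-1}+v_j. \tag{2}$$

A solution started at time $s$ may have any state $w_s$ that depends on the data up to time $s$ and has $\mathbb E_v\|w_s\|^2$ bounded. This includes the usual start from a fixed vector with a partly filled window.

The steady-state MSE is $\xi=\lim_i\mathbb Ee_i(i)^2$. Theorem 2 of [3] approximates it by the solution of

$$\xi=\sigma^2+\Gamma\left[\sigma^2+\rho^2-\rho\sqrt{\frac{2\xi}{\pi}}\,\frac{e^{-\rho^2/(2\xi)}}{\operatorname{erfc}(\rho/\sqrt{2\xi})}\right]. \tag{3}$$

The gain used there is $\Gamma=\mu\Omega\operatorname{Tr}Q/(2\mathbb En_0-\mu\Omega\operatorname{Tr}Q)$, where $\Omega=\sum\omega_k^2$ and $Q=\mathbb E[n_0^2u_0u_0^{\mathsf T}]$.

## 3. PERFORMANCE ANALYSIS

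We begin with an energy inequality in the spirit of [4]. Let $B_i$ have rows $\sqrt{\mu_{i-j}n_j}\,u_j^{\mathsf T}$, $i-q<j\le i$. Since $n_j\|u_j\|^2\le1$, we have $\|B_i\|^2\le\mu$. The difference of two solutions with the same regressors and noises $v,v'$ satisfies

$$x_i=x_{i-1}-B_i^{\mathsf T}D_i(B_ix_{i-1}+r_i). \tag{4}$$

Here $r_i$ has entries $\sqrt{\mu_{i-j}n_j}(v_j-v_j')$. The diagonal matrix $D_i$ contains the slopes of $\psi$ between the two values of $e_j(i)$, or $\psi'$ if they coincide. These slopes lie in $[0,1]$. Along a single solution, we take $D_i=\operatorname{diag}\psi'(e_j(i))$ and define

$$A_i=B_i^{\mathsf T}D_iB_i,\qquad \Phi(i,s)=(I-A_i)\cdots(I-A_{s+1}).$$

Put $g_i=D_i^{1/2}(B_ix_{i-1}+r_i)$, and suppose $\|B_i\|^2\le\beta<2$; the choice $\beta=\mu$ is always allowed. Squaring (4) gives

$$\|x_i\|^2+(2-\beta)\|g_i\|^2\le\|x_{i-1}\|^2+2\|g_i\|\|r_i\|, \tag{5}$$

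and hence

$$\|x_i\|^2\le\|x_s\|^2+\frac1{2-\beta}\sum_{s<t\le i}\|r_t\|^2. \tag{6}$$

In particular, if only $v_j$ is changed, by $\Delta v$, then

$$|\Delta e_j(j+k)-\Delta v|\le\Big(\frac{\mu_0+\dots+\mu_{k-1}}{2-\beta}\Big)^{1/2}|\Delta v|. \tag{7}$$

Next we show that the noise makes the recursion forget its state. For a block of times $(s,s+L]$ with $L\ge q$, set

$$\gamma=\lambda_{\min}\Big(\sum_{j=s+1}^{s+L-q+1}n_ju_ju_j^{\mathsf T}\Big),\qquad \kappa=\min\Big\{\sum_i\|B_i\|^2,\ \lceil\log_2L\rceil\Big\|\sum_iB_i^{\mathsf T}B_i\Big\|\Big\},$$

where $i$ runs over the block. Let $x_i$ be either the difference of two solutions driven by the same data, or $\Phi(i,s)x_s$. In both cases the states at time $s$ must not depend on later noise. Then $r_i=0$ and

$$D_i^{1/2}B_ix_s=g_i+D_i^{1/2}\sum_{s<t<i}B_iB_t^{\mathsf T}D_t^{1/2}g_t.$$

The block triangular matrix $(B_iB_t^{\mathsf T})_{t<i}$ has norm at most $\kappa$. The first bound in $\kappa$ follows by taking norms of the blocks. For the second, dyadic splitting writes the matrix as a sum of $\lceil\log_2L\rceil$ direct sums of submatrices of the full Gram matrix, as in [18]. By (5),

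$$\|x_s\|^2-\|x_{s+L}\|^2\ge\frac{2-\mu}{(1+\kappa)^2}\sum_i\|D_i^{1/2}B_ix_s\|^2.$$

Any slope of $\psi$ with one endpoint of modulus at least $2\rho$ is at least $1/3$. Consider the ages $k$ with $\mu_0+\dots+\mu_{k-1}\le(2-\mu)/4$. Their $\mu_k$ sum to at least $\min\{\mu,(2-\mu)/4\}$. For these ages, (7) shows that $v_j\mapsto e_j(j+k)$ has slope at least $1/2$. So, given all other data, $|e_j(j+k)|\ge2\rho$ with probability at least $\mathbb P(|v_0|\ge4\rho)$. Averaging over each $v_j$, $j>s$, yields

$$\mathbb E_v\|x_{s+L}\|^2\le\Big(1-\frac{c_0\gamma}{(1+\kappa)^2}\Big)\mathbb E_v\|x_s\|^2, \tag{8}$$

where $c_0>0$ depends only on $\mu$ and $\rho/\sigma$. The only property of $n_j$ used so far is $n_j\|u_j\|^2\le1$.

### 3.1. Mean Stability

We construct the steady state by starting ever earlier, as in [19]. Let $w^{[s]}$ be the solution started from zero at time $s$. It is an odd function of the noise, so $\mathbb E_vw_i^{[s]}=0$. By (6) and (F1), every $y$ that depends only on the regressors satisfies

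$$\mathbb E_v\exp(y^{\mathsf T}w_i^{[s]})\le\exp\Big(\frac{\mu\sigma^2\|y\|^2}{2(2-\mu)}\max_{s-q<j\le i}n_j\Big). \tag{9}$$

Since $n_j\le1/\varepsilon$, it follows that $\mathbb E_v\|w_i^{[s]}\|^2\le KM$.

The matrix $P=\mathbb E[n_0u_0u_0^{\mathsf T}]$ is positive definite. By the ergodic theorem, there are $L$ and $\gamma_0>0$ with $\mathbb P(\gamma\ge\gamma_0)>0$. Almost surely, infinitely many disjoint blocks in each time direction then have $\gamma\ge\gamma_0$. Each contracts distances by a fixed factor, by (8) and $\kappa\le\mu L$. Distances do not grow between blocks.

Thus $w_i^{[s]}$ is Cauchy in $L^2$ as $s\to-\infty$, and its limit $w_i^*$ is a stationary solution. For any other solution, $\mathbb E_v\|w_i-w_i^*\|^2$ is bounded and tends to zero almost surely. Since $\mathbb E\|u_0\|^2<\infty$, uniform integrability gives $\mathbb E(u_i^{\mathsf T}(w_{i-1}-w^*_{i-1}))^2\to0$. We have proved the following.

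**Theorem 1** *(Mean and mean-square stability) Under model (1), let $0<\mu<2$, $\rho\ge0$, and let $M$, $q$ and the weights be arbitrary. Every solution of (2) approaches one stationary solution $w^*$ in mean square. Moreover, $\mathbb Ew_i^*=0$ and $\xi=\sigma^2+\mathbb E(u_0^{\mathsf T}w^*_{-1})^2<\infty$.*

**Remark 1** *The bias asserted for $\rho>0$ in [3, Thm. 1] therefore does not occur with Gaussian noise.*

From now on $w$ denotes $w^*$, and $f_k=\mu_k\psi(e_0(k))$. By stationarity,

$$\mathbb E(w_l-w_{l-1})^{\mathsf T}w_0=-\sum_k\mathbb E[n_0f_ku_0^{\mathsf T}w_{k-l}].$$

Since $\mathbb Ew_l^{\mathsf T}w_0$ is even in $l$, adding this identity at $l$ and $1-l$ gives an exact energy relation at every lag:

$$\sum_k\mathbb E\big[n_0f_k\,u_0^{\mathsf T}(w_{k-l}+w_{k+l-1})\big]=0,\qquad l\in\mathbb Z. \tag{10}$$

### 3.2. Estimates for Long Filters

In this subsection Assumption L holds and $q=O(M)$. We call the window *proportional* if also $\max_k\mu_k=O(1/M)$.

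An event holds *with high probability* (whp) if its complement has probability $O(M^{-p})$ for every $p$. We write $X\prec Y$ if $|X|\le Y(\log M)^K$ whp. By $n_j\le1/\varepsilon$, (6) and (9), all variables below have moments bounded by powers of $M$. Hence the exceptional events contribute negligibly to expectations. By (F3), $Mn_j=1+O(M^{-1/2})$ in every $L^p$, and $n_j\le2/M$ whp.

**Memory and moments.** Take $L=q+\lceil KM\rceil$ with $K$ large. By (F2), whp $\gamma\ge c$ and $\kappa\le K\log M$. For proportional windows, whp

$$\Big\|\sum_j\mu_{i-j}u_ju_j^{\mathsf T}\Big\|\le K,\qquad \|B_i\|^2\le K/M,\qquad \kappa\le K.$$

Apply (8) on every second block after time $s+L$. These blocks involve disjoint sets of regressors, all later than $s$. If $x_s$ depends only on the data up to time $s$, we obtain

$$\mathbb E\|x_i\|^2\le Ke^{-c(i-s)/(M\ell)}\,\mathbb E\|x_s\|^2, \tag{11}$$

with $\ell=\log^2M$ in general and $\ell=1$ for proportional windows.

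Let $L_*=\lceil M\log^4M\rceil$ and fix $T$. For $|i|\le TM$, the difference $w_i-w_i^{[-L_*]}$ is smaller than every power of $M$ in $L^2$, and by interpolation in every $L^p$. In (9) with $s=-L_*$, the maximum is at most $2/M$ whp. Therefore, for each deterministic unit vector $y$,

$$\sqrt M\,y^{\mathsf T}w_i,\quad \|w_i\|,\quad e_j(i)\quad\text{are }\prec1\text{ and bounded in every }L^p. \tag{12}$$

The same bounds hold for $w^{[-L_*]}$.

**Concentration.** The solution $w^{[-L_*]}$ is a locally Lipschitz function of the standard Gaussian vector that generates the data. Let a dot denote differentiation in a unit direction, so that $\sum_j(\|\dot u_j\|^2+\dot v_j^2)\le K$. Almost everywhere, $\dot w_i$ obeys (4) with an additional term $-d_i$, where

$$r_i=\big(\sqrt{\mu_{i-j}n_j}\,(\dot u_j^{\mathsf T}w_{i-1}+\dot v_j)\big)_j,\qquad \|d_i\|\le\sum_j\mu_{i-j}|\psi(e_j(i))|\,n_j\|\dot u_j\|.$$

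We used that the Jacobian of $u_j\mapsto n_ju_j$ has norm at most $n_j$. By (12), $\sum_i\|r_i\|^2\prec1/M$ and $\sum_i\|d_i\|\prec M^{-1/2}$. Linearity and (6) give $\|\dot w_i\|\prec M^{-1/2}$, simultaneously for all directions. By (F1), for $|i|,|s|\le TM$,

$$\operatorname{Var}\|R^{1/2}w_i\|+\operatorname{Var}(w_i^{\mathsf T}Rw_s)\le(\log M)^K/M. \tag{13}$$

For proportional windows we need two more estimates. Taking $\beta=K/M$ in (7) shows that, on a whp event determined by the regressors, $v_j\mapsto e_j(i)$ has slope at least $1-\sqrt{\mu/(2-\beta)}\ge c$. Thus

$$\mathbb P\big(\big||e_j(i)|-\rho\big|\le\delta\big)\le K\delta+K/M,\qquad j\le i<j+q. \tag{14}$$

Now consider $M^{-1}\operatorname{Tr}[\Phi(i,s)Y]$ with $Y$ deterministic and $\|Y\|\le1$. Replace $\psi'$ in $\Phi$ by a $1/\delta$-Lipschitz function with values in $[0,1]$ that agrees with $\psi'$ at distance more than $\delta$ from $\pm\rho$. Two products of contractions differ in trace norm by at most the sum of the differences of their factors. So by (14), the normalized trace changes by $O(\delta+1/M)$ in $L^1$.

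For the smoothed trace we may again use $w^{[-L_*]}$. The bounds above give $\sum_{|t|\le TM}\sum_j\mu_{t-j}\dot e_j(t)^2\prec1$. Cauchy–Schwarz then gives $\sum_t\|\dot A_t\|_{\rm tr}\prec\sqrt M/\delta$. Hence the smoothed normalized trace has gradient $\prec M^{-1/2}/\delta$. Apply (F1), and let $M\to\infty$ and then $\delta\to0$. Since the traces are bounded,

$$\operatorname{Var}\big(M^{-1}\operatorname{Tr}[\Phi(i,s)Y]\big)\to0\quad\text{uniformly for }-TM\le s\le i\le TM. \tag{15}$$

**Removing one sample.** A bar denotes the system in which $u_0$ is replaced by zero. Then $\bar w_i=w_i$ for $i<0$, and $\bar w$ is independent of $(u_0,v_0)$. Subtracting the two recursions gives

$$w_i-\bar w_i=-\sum_{k\le i}\tilde\Phi(i,k)\,n_0u_0f_k. \tag{16}$$

Here $\tilde\Phi$ is formed like $\Phi$, but from $\bar B_t$ and the slopes of $\psi$ between $e_j(t)$ and $\bar e_j(t)$. Consequently $\sqrt M\|w_i-\bar w_i\|$ is $\prec1$ and bounded in every $L^p$. In particular, (12) holds for $\bar w$.

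### 3.3. Mean-Square Performance: Short Windows

Let Assumption L hold, with $q\le M$ and arbitrary weights. We compare one sample with the scalar recursion

$$z_{k+1}=z_k-\mu_k\psi(z_k+v_0),\qquad 0\le k<q. \tag{17}$$

Start it at $z_0=u_0^{\mathsf T}w_{-1}$, which is independent of $v_0$ and has variance $\zeta=\xi-\sigma^2$. By (16), for $0\le k\le q$,

$$u_0^{\mathsf T}w_{k-1}=z_0+u_0^{\mathsf T}(\bar w_{k-1}-\bar w_{-1})-\sum_{l<k}n_0u_0^{\mathsf T}\tilde\Phi(k-1,l)u_0\,f_l.$$

The vector $\bar w_{k-1}-\bar w_{-1}$ is a combination of the $n_ju_j$, $0<|j|<q$, with coefficients bounded in every $L^p$. By (F2), its mean square is $O(q/M)$. It is independent of $u_0$, so the second term is $O(\sqrt{q/M})$ in $L^2$.

For the last term, apply (5) to $x_t=\tilde\Phi(t,l)u_0$. This gives $\sum_t\|g_t\|^2\le\|u_0\|^2/(2-\mu)$. By Cauchy–Schwarz,

$$\big|n_0u_0^{\mathsf T}(\tilde\Phi(k-1,l)-I)u_0\big|^2\le\frac{\mu}{2-\mu}\sum_{0<|j|<q}n_0n_j(u_j^{\mathsf T}u_0)^2,$$

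and the right side is $O(q/M)$ in $L^2$. Also $n_0\|u_0\|^2=1-\varepsilon n_0$. Therefore $u_0^{\mathsf T}w_{k-1}=z_0-\sum_{l<k}f_l+O(\sqrt{q/M})$ in $L^2$. Since $\sum\mu_k<2$, Gronwall's inequality gives

$$\|u_0^{\mathsf T}w_{k-1}-z_k\|_{L^2}\le K\sqrt{q/M}.$$

Multiply (10) with $l=1$ by $M$ and substitute. The sum becomes $\sum_k\mathbb E(z_k-z_{k+1})(z_k+z_{k+1})$ up to this error, so

$$|\mathbb Ez_q^2-\zeta|\le K\sqrt{q/M}. \tag{18}$$

Apply (F4) conditionally on $w_{-1}$, and use (12). Also, $\mathbb E(\|R^{1/2}w_{-1}\|-\sqrt\zeta)^2\le2\operatorname{Var}\|R^{1/2}w_{-1}\|$. With (13), the law of $z_0$ is thus within $(\log M)^K/\sqrt M$ of $\mathcal N(0,\zeta)$ in $W_2$.

Let $F(s)=\|z_q\|_{L^2}$ when (17) starts from an independent $\mathcal N(0,s^2)$ variable. The map $z_0\mapsto z_q$ is 1-Lipschitz. Hence (18) gives, at $s=\sqrt\zeta$,

$$|F(s)^2-s^2|\le K\big(\sqrt q+(\log M)^K\big)/\sqrt M.$$

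Recursion (17) is (2) in dimension one, with $u_0=n_0=1$ and all other regressors zero. Applying (8) with $\gamma=1$ and $\kappa\le2$ shows that $F$ is $(1-c)$-Lipschitz, uniformly in $q$ and the weights. So $F$ has a unique fixed point $s_*$. Moreover, $|F(s)-s|\ge c|s-s_*|$ and $F(s)+s\ge cs_*$. It follows that $|s^2-s_*^2|\le K|F(s)^2-s^2|$.

Finally, suppose $\mu_k\le1$ for $k\le q-2$. For those $k$, $\psi(z_{k+1}+v_0)=(1-\mu_k)\psi(z_k+v_0)$. Thus $z_q=z_0-\bar\mu\,\psi(z_0+v_0)$, where $\bar\mu=1-\prod_k(1-\mu_k)$. With $e=z_0+v_0\sim\mathcal N(0,\xi_*)$ and $\xi_*=\sigma^2+s_*^2$, the fixed-point equation becomes

$$2s_*^2\,\mathbb P(|e|\ge\rho)=\bar\mu\,\mathbb E\psi(e)^2=\bar\mu\Big[(\xi_*+\rho^2)\mathbb P(|e|\ge\rho)-\rho\sqrt{2\xi_*/\pi}\,\exp\Big(-\frac{\rho^2}{2\xi_*}\Big)\Big].$$

Rearranging gives the following result.

**Theorem 2** *(Short windows) Let Assumption L hold, $0<\mu<2$, $\rho\ge0$ and $q\le M$. There is a unique $\zeta_*\ge0$ such that (17), started from $\mathcal N(0,\zeta_*)$ independently of $v_0$, has $\mathbb Ez_q^2=\zeta_*$. With $\xi_*=\sigma^2+\zeta_*$,*

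$$|\xi-\xi_*|\le K\,\frac{\sqrt q+(\log M)^K}{\sqrt M},$$

*where $K$ does not depend on $M$, $q$ or the weights. If $\mu\omega_k\le1$ for $k\le q-2$, which always holds for equal weights, then $\xi_*$ is the unique solution $\xi_*\ge\sigma^2$ of (3) with*

$$\Gamma=\frac{\bar\mu}{2-\bar\mu},\qquad\bar\mu=1-\prod_{k=0}^{q-1}(1-\mu\omega_k).$$

### 3.4. Mean-Square Performance: Proportional Windows

Let Assumption L hold. Suppose that $q/M\to\alpha\in(0,\infty)$, that $M\mu_{\lfloor Mt\rfloor}$ is uniformly bounded and converges to $m(t)$ for almost every $t$, and that the empirical spectral distribution of $R$ converges to $\nu$. Equal weights give $m=\mu/\alpha$ on $[0,\alpha]$. The filter now moves appreciably while a sample remains in the window, and (17) is no longer adequate.

**The limiting system.** Call $(C,G)$ *admissible* if:

- $C$ is a continuous integrable covariance function on $\mathbb R$;
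- $G$ is real and integrable, zero for $t<0$, and bounded and continuous on $[0,\infty)$.

Let $Z$ be a centered stationary Gaussian process with covariance $C$, independent of $v\sim\mathcal N(0,\sigma^2)$. Define $z$ and $f$ by the Volterra equation

$$z(t)=Z(t)-\int G(t-s)f(s)\,ds,\qquad f(t)=m(t)\psi(z(t)+v). \tag{19}$$

Put $J(t)=m(t)\psi'(z(t)+v)$. For a bounded function $\chi$, let $y_\chi$ solve the linearized equation

$$y_\chi(t)=\chi(t)-\int G(t-s)J(s)y_\chi(s)\,ds. \tag{20}$$

Both equations have unique solutions by Picard iteration, since $m$ is bounded and supported on $[0,\alpha]$. Set

$$N(\theta)=\mathbb E|\hat f(\theta)|^2,\qquad S(\theta)=\int e^{-\iota\theta t}\,\mathbb E\big[J(t)\,y_{\exp(\iota\theta\,\cdot)}(t)\big]dt.$$

The system we shall derive is

$$\hat G(\theta)=\int\frac{\lambda\,\nu(d\lambda)}{\iota\theta+\lambda S(\theta)},\qquad \hat C(\theta)\operatorname{Re}S(\theta)=N(\theta)\operatorname{Re}\hat G(\theta)\quad\text{for almost every }\theta. \tag{21}$$

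We first record some properties of every admissible pair. The Neumann series for (20) has a bounded kernel. Hence there is a real measure $\Sigma$ on $[0,\alpha]$, consisting of a bounded density and an atom at zero of mass $\int\mathbb EJ(t)\,dt$, such that

$$\int\mathbb E\big[J(t)\,y_{\chi(\cdot-t+\tau)}(t)\big]dt=(\Sigma*\chi)(\tau). \tag{22}$$

In particular, $S=\hat\Sigma$. Neither $f$ nor $J$ vanishes identically, for otherwise $z+v=Z+v$ would be a nondegenerate Gaussian variable confined to $[-\rho,\rho]$. Thus $N\not\equiv0$, and $\operatorname{Re}S$ has a positive limit at infinity. Both functions are real-analytic, so both are nonzero almost everywhere.

Let $Z'$ be Gaussian and jointly stationary with $Z$, with $(Z,Z')$ independent of $v$ and $C'(t-s)=\mathbb EZ(t)Z'(s)$. Condition on $v$ and on the part of $Z$ independent of $Z'(t-\tau)$. Then $f(t)$ is a Lipschitz function of one Gaussian variable, and its derivative is given almost everywhere by (20). Gaussian integration by parts and (22) yield

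$$\int\mathbb E[f(t)Z'(t-\tau)]\,dt=(\Sigma*C')(\tau). \tag{23}$$

**Subsequential limits.** For continuous $\phi$, define

$$C^M(l/M)=\mathbb Ew_l^{\mathsf T}Rw_0,\qquad G^M_\phi(l/M)=M^{-1}\mathbb E\operatorname{Tr}[\Phi(l,0)\phi(R)],$$

with $G_\phi^M=0$ at negative times. We have $\|A_i\|_{\rm tr}\le\mu$. Also, $\|B_i\|^2\le K/M$ whp and (12) give $\|w_i-w_{i-1}\|_{L^2}\le K/M$. So the interpolated functions are uniformly Lipschitz, on $\mathbb R$ and $[0,\infty)$ respectively.

They also decay exponentially, uniformly in $M$, by (11). For $C^M$, compare $w_l$ with $w_l^{[q]}$, which is centered and independent of $w_0$. By a diagonal argument, every subsequence has a further subsequence along which $C^M\to C$ and $G^M_\phi\to G_\phi$ locally uniformly, for all $\phi$. We write $\lambda$ for the identity function and put $G=G_\lambda$. The pair $(C,G)$ is admissible.

**The reaction of the other samples.** Let $\tilde\Phi$ be formed from $\bar B_t$ with either the slopes in (16) or the slopes $\psi'(e_j(t))$. We claim that, uniformly for $-TM\le s\le i\le TM$ and in every $L^p$,

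$$n_0u_0^{\mathsf T}\tilde\Phi(i,s)\phi(R)u_0=G_{\lambda\phi}((i-s)/M)+o(1). \tag{24}$$

Either slope can differ from $\psi'(\bar e_j(t))$ only if

$$\big||e_j(t)|-\rho\big|\le|u_j^{\mathsf T}(w_{t-1}-\bar w_{t-1})|.$$

Let $\Delta_t$ be the sum of $\mu_{t-j}$ over these $j$. Splitting at a level $\delta$, and using (14), (16) and $\|\sum_j\mu_{t-j}u_ju_j^{\mathsf T}\|\le K$, gives $\mathbb E\Delta_t\le K\delta+K/(M\delta^2)$. Choosing $\delta=M^{-1/3}$ yields $\mathbb E\Delta_t\le KM^{-1/3}$.

Since $u_0$ is independent of the barred system, $\sqrt{n_j}\,u_j^{\mathsf T}\bar\Phi(t-1,s)\phi(R)u_0\prec1$ for $j\ne0$. Telescope the difference of the two products, with $\bar\Phi$ acting first, and use $\|\bar B_t\|\prec M^{-1/2}$. This gives

$$\|(\tilde\Phi-\bar\Phi)(i,s)\phi(R)u_0\|\prec M^{-1/2}\sum_{s<t\le i}\sqrt{\Delta_t}.$$

The right side has mean $O(M^{1/3})$, while $n_0\|u_0\|\prec M^{-1/2}$. We may therefore replace $\tilde\Phi$ by $\bar\Phi$ in (24). By (F3), the quadratic form is then $M^{-1}\operatorname{Tr}[\bar\Phi\,\phi(R)R]+o(1)$. Finally, $\|\Phi-\bar\Phi\|_{\rm tr}\le\mu+\sum_t\Delta_t=o(M)$ in $L^1$. Now (15) proves (24) in probability, and boundedness extends it to every $L^p$.

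**The limit of one sample.** Interpolate $Z^M(k/M)=u_0^{\mathsf T}\bar w_{k-1}$ linearly. By (F4), (12), (13) and (16), its finite-dimensional distributions converge to those of $Z$. It is tight because $\mathbb E|Z^M(t)-Z^M(s)|^2\le K|t-s|^2$, and it is independent of $v_0$. By Skorokhod's representation, we may assume that $(Z^M,v_0)\to(Z,v)$ almost surely, locally uniformly.

Equations (16) and (24) give, uniformly in $L^2$ for $|k|\le TM$,

$$u_0^{\mathsf T}w_{k-1}=Z^M(k/M)-\sum_{l<k}G((k-l)/M)f_l+o(1).$$

By Gronwall's inequality, $u_0^{\mathsf T}w_{\lfloor Mt\rfloor-1}\to z(t)$ in $L^2$. By (14), $\mathbb P(|z(t)+v|=\rho)=0$ for $0\le t<\alpha$. Hence $\psi'(e_0(\lfloor Mt\rfloor))\to\psi'(z(t)+v)$ in probability.

Next put $y_k=n_0u_0^{\mathsf T}\Phi(k-1,s)\phi(R)u_0$ for $k>s$, and $y_k=0$ otherwise. The contribution of sample zero to $A_l$ is $\mu_l\psi'(e_0(l))n_0u_0u_0^{\mathsf T}$. Expanding $\Phi$ in these terms and using (24) with the second choice of slopes, we get

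$$y_k=G_{\lambda\phi}((k-1-s)/M)-\sum_{l<k}G((k-l)/M)\,\mu_l\psi'(e_0(l))\,y_l+o(1).$$

By Gronwall's inequality again, these bounded variables converge to the corresponding solution of (20).

**Derivation of (21).** Stationarity gives the exact identity

$$M\Big[G^M_\phi\big(\tfrac lM\big)-G^M_\phi\big(\tfrac{l-1}M\big)\Big]=-\sum_k\mu_k\mathbb E\big[\psi'(e_0(k))\,n_0u_0^{\mathsf T}\Phi(k-1,k-l)\phi(R)u_0\big].$$

By (22) and bounded convergence, $G_\phi'=-\Sigma*G_{\lambda\phi}$ almost everywhere on $(0,\infty)$, with $G_\phi(0)=\int\phi\,d\nu$. Therefore

$$\iota\theta\,\hat G_\phi(\theta)+S(\theta)\hat G_{\lambda\phi}(\theta)=\int\phi\,d\nu.$$

This is linear in $\phi$. At any $\theta$ with $\operatorname{Re}S(\theta)\ne0$, choose $\phi(\lambda)=\lambda/(\iota\theta+\lambda S(\theta))$. The result is the first equation in (21).

Now multiply (10) by $M$ and let $l/M\to\tau$. We find that $\Xi(\tau)=\int\mathbb E[f(t)z(t-\tau)]\,dt$ is odd. By (19) and (23), $\hat\Xi=S\hat C-N\overline{\hat G}$. The real part must vanish, which is the second equation in (21).

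**Uniqueness.** Let $(C^k,G^k)$, $k=1,2$, be admissible solutions of (21). Define

$$V^k_\lambda=\frac{\lambda}{\iota\theta+\lambda S^k},\qquad H^{kl}=\int V_\lambda^k\overline{V_\lambda^l}\,\nu(d\lambda).$$

Since $1/V^k_\lambda+1/\overline{V^l_\lambda}=S^k+\overline{S^l}$, the first equation in (21) gives

$$(S^k+\overline{S^l})H^{kl}=\hat G^k+\overline{\hat G^l}. \tag{25}$$

The second equation in (21) thus reads $\hat C^k=H^{kk}N^k$.

We couple the two solutions so that their cross-spectrum obeys the same law. Let $\mathcal K$ be the set of $p\in L^1$ with $p(-\theta)=\overline{p(\theta)}$ and $|p|^2\le\hat C^1\hat C^2$. The $\hat C^k$ are integrable, so $\mathcal K$ is convex, weakly compact and weakly metrizable. Each $p\in\mathcal K$ is the cross-spectral density of a stationary Gaussian pair $(Z^1,Z^2)$ with covariances $C^1,C^2$. Drive both copies of (19) with the same $v$, and put $N^{kl}=\mathbb E[\hat f^k\overline{\hat f^l}]$. By Cauchy–Schwarz, the map $p\mapsto H^{12}N^{12}$ sends $\mathcal K$ into itself.

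This map is weakly continuous. Weak convergence of $p$ gives pointwise convergence of the cross-covariance. Since the marginals are fixed, $(Z^1,Z^2)$ then converges in law in $L^2[0,\alpha]^2$. Each $f^k$ is a Lipschitz function of $(Z^k,v)$ in this norm and has a fixed law. So $N^{12}$ converges pointwise, and dominated convergence applies.

The Schauder–Tychonoff theorem now provides a coupling whose spectral densities satisfy $\hat C^{kl}=H^{kl}N^{kl}$ for all $k,l$. By (23), Parseval's identity and (25),

$$\int\mathbb E[f^kz^l+f^lz^k]\,dt=\frac1{2\pi}\int N^{kl}\Big[(S^k+\overline{S^l})H^{kl}-\hat G^k-\overline{\hat G^l}\Big]d\theta=0.$$

Hence $\int\mathbb E(f^1-f^2)(z^1-z^2)\,dt=0$. Because $(\psi(x)-\psi(x'))(x-x')\ge(\psi(x)-\psi(x'))^2$, this forces $f^1=f^2$.

Let $t_0$ be the left endpoint of the support of $m(t)\,dt$. There $z^k(t_0)=Z^k(t_0)$, and mean-square continuity gives $\psi(Z^1(t_0)+v)=\psi(Z^2(t_0)+v)$. As $v$ is independent and unbounded, $Z^1(t_0)=Z^2(t_0)$. All the $N^{kl}$ now equal one function $N$, so

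$$0=\mathbb E(Z^1(t_0)-Z^2(t_0))^2=\frac1{2\pi}\int N(\theta)\int|V^1_\lambda-V^2_\lambda|^2\,\nu(d\lambda)\,d\theta.$$

Since $N>0$ almost everywhere, $G^1=G^2$ and $C^1=C^2$. All subsequential limits therefore coincide. As $\xi=\sigma^2+C^M(0)$, we have proved the following.

**Theorem 3** *(Proportional windows) Let Assumption L hold, $0<\mu<2$ and $\rho\ge0$. Suppose that $M\to\infty$, that $q/M\to\alpha\in(0,\infty)$, that $M\mu_{\lfloor Mt\rfloor}\to m(t)$ boundedly almost everywhere, and that the spectral distribution of $R$ tends to $\nu$. Then (21) has exactly one admissible solution $(C,G)$, and*

$$\xi\to\sigma^2+C(0).$$

**Remark 2** *The second equation in (21) is energy conservation at each frequency. The usual variance relation retains only its integral over $\theta$.*

### 3.5. Mean-Square Performance: Long Windows

Let Assumption L hold, with $\omega_k=1/q$, $M\to\infty$ and $q/M\to\infty$. Sums below run over the current window. Put $y_j=\sqrt{Mn_j}\,u_j$. These vectors are uniformly sub-Gaussian, because $\|y_j\|^2\le M$ and $\mathbb P(Mn_j>2)\le2e^{-cM}$. Also $\|\mathbb Ey_jy_j^{\mathsf T}-R\|\to0$. Write (2) as

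$$w_i=(I-\tilde A_i)w_{i-1}-\mu\eta_i,\qquad\eta_i=\frac1q\sum_jn_j\psi(v_j)u_j,\qquad\tilde A_i=\frac{\mu}{qM}\sum_jD_{ij}y_jy_j^{\mathsf T},$$

where $D_{ij}$ is the slope of $\psi$ between $v_j$ and $e_j(i)$.

We have $\frac13 1\{|v_j|\ge2\rho\}\le D_{ij}\le1$. By (F2), $cI\preceq M\tilde A_i\preceq KI$ with probability at least $1-Ke^{-cq}$. The terms of $\eta_i$ are independent and centered, so $\|\eta_i\|_{L^4}\le K(qM)^{-1/2}$. Iterate over $q^2$ steps, using (9) for the initial state and the exceptional event. This gives $\|w_i\|_{L^4}\le K\sqrt{M/q}$.

The slope $D_{ij}$ differs from $\psi'(v_j)$ only if $||v_j|-\rho|\le|u_j^{\mathsf T}w_{i-1}|$. Since $q^{-1}\sum_j(u_j^{\mathsf T}w_{i-1})^2\to0$ in probability, so does the fraction of such $j$. By (F2) and a union bound, with probability tending to one, every set of at most $\delta q$ indices satisfies

$$\Big\|\sum y_jy_j^{\mathsf T}\Big\|\le K\big(M+\delta q\log(e/\delta)\big).$$

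One more application of (F2), to $\psi'(v_j)y_j$, shows that $\|M\tilde A_i-\mu aR\|\to0$ in probability. The convergence also holds in $L^4$, since (F2) bounds all moments. Thus, in $L^2$,

$$w_i=(I-\mu aR/M)w_{i-1}-\mu\eta_i+o((qM)^{-1/2}).$$

Sum this stable recursion and use $\mathbb E\|\eta_i-\eta_{i-t}\|^2\le(2t/q)\,\mathbb E\|\eta_i\|^2$. We obtain $w_i=-(M/a)R^{-1}\eta_i+o(\sqrt{M/q})$. Finally, $\mathbb E\eta_i^{\mathsf T}R^{-1}\eta_i=(b/q)\,\mathbb E[n_0^2u_0^{\mathsf T}R^{-1}u_0]\sim b/(qM)$. This proves the next result.

**Theorem 4** *(Long windows) Let Assumption L hold, $0<\mu<2$, $\rho\ge0$ and $\omega_k=1/q$. If $M\to\infty$ and $q/M\to\infty$, then*

$$\xi-\sigma^2=(1+o(1))\,\frac b{a^2}\,\frac Mq.$$

### 3.6. Small Step-Sizes with Dependent Regressors

We now drop Assumption L, fix $M$, $q$ and the weights, and let $\mu\to0$. Orders of magnitude refer to $L^p$ norms given the regressors, uniformly in the regressors. By (9), $w_i=O(\sqrt\mu)$, and by (2), $w_i-w_{i-1}=O(\mu)$.

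Charge each sample its entire noise contribution on arrival, by setting

$$y_i=w_i-\sum_{j\le i}\Big(\sum_{k>i-j}\mu_k\Big)n_j\psi(v_j)u_j.$$

Then $y_i=w_i+O(\mu)$ and

$$y_i=y_{i-1}-\mu n_i\psi(v_i)u_i-p_i,\qquad p_i=\sum_j\mu_{i-j}n_j[\psi(e_j(i))-\psi(v_j)]u_j=O(\mu^{3/2}).$$

Equating the second moments of $y_i$ and $y_{i-1}$ gives

$$\mathbb E[p_iy_{i-1}^{\mathsf T}+y_{i-1}p_i^{\mathsf T}]=\mu^2bQ+O(\mu^{5/2}).$$

On the left, replacing both $y_{i-1}$ and $w_{i-1}$ by $w_{i-q}$ costs $O(\mu^{5/2})$. Given the regressors, $w_{i-q}$ is independent of the noise in the window. Moreover, $\mathbb E\psi(x+v_0)=ax+O(x^2)$. With $Y_i=\mathbb E_v[w_iw_i^{\mathsf T}]/\mu$ and $P_j=n_ju_ju_j^{\mathsf T}$, we obtain

$$a\sum_k\omega_k\,\mathbb E[P_{i-k}Y_{i-q}+Y_{i-q}P_{i-k}]=bQ+O(\sqrt\mu).$$

The process $Y_i$ is stationary and bounded, with increments $O(\sqrt\mu)$. Average over $L$ time shifts, let $\mu\to0$, and then let $L\to\infty$. The $L^1$ ergodic theorem gives

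$$\mathbb E[P_{i-k}Y_{i-q}]=P\,\mathbb EY_0+o(1),\qquad\mathbb E[u_0^{\mathsf T}Y_{-1}u_0]=\operatorname{Tr}(R\,\mathbb EY_0)+o(1).$$

Since $P\succ0$ and $\xi-\sigma^2=\mu\,\mathbb E[u_0^{\mathsf T}Y_{-1}u_0]$, we arrive at the following.

**Theorem 5** *(Small step-sizes) Under model (1), fix $M$, $q$, $\rho$ and the weights, and let $X$ solve $PX+XP=Q$. Then*

$$\lim_{\mu\to0}\frac{\xi-\sigma^2}{\mu}=\frac ba\operatorname{Tr}(RX).$$

**Remark 3** *This limit does not depend on $q$ or the weights, whereas the limit predicted in [3] is proportional to $\sum\omega_k^2$. The predicted $1/q$ gain at small step-sizes is therefore absent for every stationary ergodic input, including the autoregressive delay lines simulated there.*

## 4. NUMERICAL ILLUSTRATION

Take Assumption L, equal weights, $\mu=1$ and $\rho=0$, so that (3) gives $\xi-\sigma^2=\Gamma\sigma^2$. The table lists the limit of $(\xi-\sigma^2)/\sigma^2$ as $M\to\infty$. The entries are evaluations of the formulas, not simulations.

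| $q$ | 1 | 2 | 3 | 4 | $1\ll q\ll M$ |
|---|---|---|---|---|---|
| Theorem 2 | 1 | 0.600 | 0.543 | 0.519 | 0.462 |
| Approximation in [3] | 1 | 0.333 | 0.200 | 0.143 | 0 |

The excess MSE decreases with $q$, as reported in [3], but it levels off. For general $\mu$, the correct gain tends to $\tanh(\mu/2)$ in the range $1\ll q\ll M$, while the gain in [3] behaves like $\mu/(2q-\mu)$. By Theorem 4, the $1/q$ decay does appear once $q\gg M$, with a constant proportional to $M$ and independent of $\mu$.

## 5. CONCLUDING REMARKS

Under Assumption L and white Gaussian noise, we have determined the long-filter steady-state MSE of the H-APSM for every number of equally weighted hyperslabs and every fixed step-size in $(0,2)$. The analysis keeps the dependence between the weight error and the reused noise. For tapped delay lines, we have proved only stability, unbiasedness and the first-order formula; Theorems 2–4 do not cover them. Non-Gaussian noise, extrapolated step-sizes $\mu\ge2$, and a convergence rate in Theorem 3 are not treated here.
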